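# Akaike's criterion with a finite sample and exponentially many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed before Akaike's criterion can be trusted. The models are exponential families with a log-concave sufficient statistic; after grouping the observations, these include all Gaussian graphical models. With $k$ parameters and $m$ observations, we show that the expected gap between the true and empirical errors of the maximum likelihood estimate is within $Ck/m^2$ of $k/m$, as soon as $m\ge C\log 2k$. The constant is universal, and no other regularity is assumed. An example shows that the logarithmic condition is the best possible. In the same range, we show that the criterion selects from any nested sequence of submodels a model whose loss is nearly the smallest.

**Keywords.** Akaike information criterion; complexity control; exponential families; log-concavity; stochastic localization.

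## 1. Introduction

This paper is about predicting, from the training data alone, how well a fitted model will perform. We begin with an informal account of the question and of our answer.

### 1.1 *Empirical error vs. true error*

A model fitted to $m$ observations looks better on those observations than on new ones. Let $\Delta$ be the difference between the two errors. For maximum likelihood with $k$ parameters, Akaike (1974) found that $E[\Delta]$ is approximately $k/m$. His criterion (AIC) adds this amount to the empirical error.

Jalnapurkar (2006, §4) pointed out that $\Delta$ is the quantity on which complexity control really depends. Covering number arguments control the difference of the errors at every parameter value, which is more than is required. Akaike's formula, however, describes a limit in which the model is fixed and $m\to\infty$. Jalnapurkar asked for a version that holds for a finite sample.

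### 1.2 *How much data does the criterion need?*

The usual derivation expands the likelihood about the true parameter. The estimate lies at distance about $\sqrt{k/m}$ from that parameter, so one expects to need many more observations than parameters.

For exponential families with a log-concave sufficient statistic, the logarithm of the number of parameters turns out to be enough. We prove three results, with constants that depend neither on the family nor on the true parameter.

1. If $m\ge C\log 2k$, then $|E[\Delta]-k/m|\le Ck/m^2$ (theorem 1). The order of this remainder is attained.
2. If $k\ge C^m$, the remainder can be as large as $c\,k^{1/(2m)}\cdot k/m^2$ (theorem 2). The range in the first result is therefore optimal, up to the constant.
3. If $m\ge C_\delta\log 2k$, then with probability $1-\delta$ the AIC picks from any nested sequence of submodels one whose loss is at most $1+\delta$ times the least loss, plus $C_\delta/m$ (theorem 3). None of the submodels need be correct.

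### 1.3 *An outline of this paper*

In §2 we express $\Delta$ through the Cramér transform of the sufficient statistic. In §3 we show that this transform is nearly quadratic at the sample mean. In §4 we pass to its derivative, which gives the finite-sample formula, and work out two examples. Model selection is treated in §5, and §6 lists some open questions.

Exact finite-sample corrections are known for Gaussian regression (Sugiura 1978). The efficiency of AIC-type rules has been studied for Gaussian least squares (Shibata 1981; Birgé & Massart 2007), generalized linear models (Flynn *et al* 2013), histograms (Saumard & Navarro 2021) and autoregressions (Jirak & Köstenberger 2024). The closest general results are the expansions of Portnoy (1988) for exponential families of growing dimension, and the finite-sample bounds of Spokoiny (2012) and Ostrovskii & Bach (2021). These allow models that we do not, but they are local and need $k$ to be small compared with $m$.

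We replace the local expansion by the stochastic localization of Eldan (2013). It was used to compare log-concave and Gaussian vectors by Eldan & Lehec (2014), and to prove central limit theorems by Eldan *et al* (2020). Our one deep input is the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture, stated in §2.

## 2. Formulating the problem

Consider the densities
$$g(z|\theta)=\exp[\langle\theta,x(z)\rangle-\Lambda(\theta)],\qquad \theta\in\Theta:=\{\theta\in\mathbb R^k:\Lambda(\theta)<\infty\},$$
with respect to some reference measure. We call the family *log-concave* if $x(Z)$ has a log-concave density on $\mathbb R^k$ for one, and hence every, $\theta\in\Theta$. Since log-concave densities have exponential tails, $\Theta$ is then open.

The data $\mathbf Z=(Z_1,\dots,Z_m)$ are *iid* with distribution $\rho=g(\cdot|\theta_0)$. The error and the empirical error are
$$\mathcal E(\theta)=-E\log g(Z|\theta),\qquad \mathcal E_{\mathbf Z}(\theta)=-\frac1m\sum_{i=1}^m\log g(Z_i|\theta).$$
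Let $\theta_{\mathbf Z}$ minimize $\mathcal E_{\mathbf Z}$, and let $\Delta:=\mathcal E(\theta_{\mathbf Z})-\mathcal E_{\mathbf Z}(\theta_{\mathbf Z})$.

We take $\rho$ as the reference measure and apply an affine map to $x$. Then $\theta_0=0$, and the law $\mu$ of $X_i:=x(Z_i)$ is *isotropic*: it has mean zero and covariance $\mathrm{Id}$. This changes $\Delta$ only by a term of mean zero. The *Cramér transform* of $\mu$ is
$$I(y):=\sup_\theta\{\langle\theta,y\rangle-\Lambda(\theta)\}.$$
It is smooth in the interior of the support of $\mu$. There, $\nabla^2I(y)$ is the inverse covariance of the exponential tilt of $\mu$ with mean $y$, and
$$I(y)=\min\{D(\nu\|\mu):\nu\text{ has mean }y\},\tag{1}$$
where $D$ is the Kullback–Leibler distance. With $Y:=m^{-1}\sum_iX_i$, we have $\theta_{\mathbf Z}=\nabla I(Y)$, so that
$$\Delta=\langle\nabla I(Y),Y\rangle,\qquad \mathcal E(\theta_{\mathbf Z})-\mathcal E(\theta_0)=\Lambda(\theta_{\mathbf Z})=\Delta-I(Y).\tag{2}$$

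*Conventions:* The letters $C,c$ denote positive universal constants. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_{op}$ the operator norm. The letter $G$ denotes a standard Gaussian vector independent of everything else. We enlarge the probability space when necessary.

Except in §4.2, we assume that $m\ge C_0\log 2k$ with $C_0$ large. A quantity is *negligible* if it is at most $C(km)^Ce^{-cm}$. We choose $C_0$ last, so that the negligible quantities that occur are all below $m^{-3}$.

*Facts about log-concave measures:* Log-concavity is preserved by convolution, linear maps and conditioning on linear functions. A density of the form $e^{-t|x|^2/2}$ times a log-concave function has covariance at most $\mathrm{Id}/t$ (Brascamp & Lieb 1976).

The KLS inequality says that for every log-concave $X$ and every locally Lipschitz $\varphi$,
$$\operatorname{Var}\varphi(X)\le C\,\|\operatorname{Cov}X\|_{op}\,E|\nabla\varphi(X)|^2.\tag{3}$$
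This is theorem 1.1 of Bizeul *et al* (2026), whose proof uses a criterion of Song and Zhang; see also Balasubramanian & Kasiviswanathan (2026).

Let $X$ be isotropic and log-concave. By (3) and the Lax–Milgram theorem, for each unit vector $u$ there is a vector field $\tau_u$ such that, for Lipschitz $\varphi$,
$$E\langle u,X\rangle\varphi(X)=E\langle\tau_u(X),\nabla\varphi(X)\rangle,\qquad E\tau_u(X)=u,\qquad E|\tau_u(X)|^2\le C\tag{4}$$
(Courtade *et al* 2019). Also, (3) gives
$$\operatorname{Var}\langle BX,X\rangle\le C\|B\|^2,\tag{5}$$
a case proved earlier by Letwin (2026). Hence the third moments $T(u):=E\langle u,X\rangle XX^T$ satisfy $\|T(u)\|\le C|u|$. Since $T(v)u=T(u)v$, it follows that
$$\Big\|\sum_jT(v_j)^2\Big\|_{op}\le C\Big\|\sum_jv_jv_j^T\Big\|_{op}.\tag{6}$$

These bounds strengthen the self-concordance of $I$ found by Bubeck & Eldan (2019). Fix $y$, and use linear coordinates in which $\nabla^2I(y)=\mathrm{Id}$. Let $T$ and $\kappa$ be the third and fourth cumulants of the tilt with mean $y$. Differentiating $\nabla\Lambda(\nabla I(y))=y$ gives, with summation over repeated indices,
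$$I_{abc}=-T_{abc},\qquad I_{abcd}=-\kappa_{abcd}+T_{abe}T_{cde}+T_{ace}T_{bde}+T_{ade}T_{bce}.$$
For symmetric $B,B'$, the number $\kappa[B,B']$ is the covariance of the two quadratic forms minus $2\operatorname{tr}BB'$. Thus (5), (6) and the Cauchy–Schwarz inequality give
$$\|\nabla^3I[u]\|\le C|u|,\qquad |\nabla^3I[B]|\le C\|B\|,\qquad \|\nabla^4I[B]\|\le C\|B\|.\tag{7}$$
If $\nabla^2I(y)\preceq\mathrm{Id}$ in the original coordinates, then (7) holds in those coordinates too.

## 3. The Cramér transform at the sample mean

When $k$ is larger than $m$, the point $Y$ is far from the origin. We shall reach it along a continuous martingale, and follow the value of $I$ on the way.

*Stochastic localization:* Given a log-concave measure $\mu_0$ on $\mathbb R^d$ and a continuous martingale $\xi$ with quadratic variation matrix $[\xi]$, put
$$\mu_t(dx)\propto\exp\big(\langle h_t,x\rangle-\tfrac12\langle[\xi]_tx,x\rangle\big)\mu_0(dx),\qquad dh=d\xi+d[\xi]\,a,\quad h_0=0.$$
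Here $a_t$ and $A_t$ denote the mean and covariance of $\mu_t$. Each $\mu_t$ is log-concave. Itô's formula gives $d\mu_t=\langle x-a_t,d\xi\rangle\mu_t$, and so
$$da=A\,d\xi,\qquad dA=dM-A\,d[\xi]\,A,\qquad dM=A^{1/2}T_t(A^{1/2}d\xi)A^{1/2},$$
where $T_t$ belongs to the isotropic image of $\mu_t$. By (6),
$$(dM)^2\preceq C\|A\|_{op}^2\,\|A^{1/2}d[\xi]A^{1/2}\|_{op}\,\mathrm{Id}.\tag{8}$$
If $(dM)^2\preceq v\,\mathrm{Id}\,dt$, then $e^{-\lambda^2vt/2}\operatorname{tr}e^{\lambda M_t}$ is a supermartingale. This yields the standard bound
$$P\Big\{\sup_{t\le s}\|M_t\|_{op}\ge r\Big\}\le2d\,e^{-r^2/(2vs)}.\tag{9}$$

In the *standard* localization, $\xi$ is a Brownian motion. Then $h_t$ is distributed as $tX+\sqrt t\,G$ with $X\sim\mu_0$, and $\mu_t$ is the conditional law of $X$ given $h_t$ (see Klartag & Lehec 2025, §2). Moreover $A_t\preceq\mathrm{Id}/t$, and $a_\infty$ has law $\mu_0$. By (8) and (9), on the event $\|A_t\|_{op}\le\beta$ we have, conditionally on the past,
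$$P\Big\{\sup_{t\le t'\le t+s}\|A_{t'}\|_{op}>2\beta\Big\}\le2d\,e^{-c/(\beta s)}.\tag{10}$$

*Embedding the sample mean:* Call a random vector *admissible* if it is the endpoint of a continuous martingale $(Y_t)_{0\le t\le1}$ with
$$Y_0=0,\qquad d[Y]_t=m^{-1}N_t\,dt,\qquad \|N_t\|_{op}\le C.$$
Its *defect* $\sigma$ is given by $\sigma^2=\int_0^1E\|N_t-EN_t\|^2dt$. Linear maps of bounded operator norm preserve admissibility.

**Lemma 1.** *The mean of $m$ iid isotropic log-concave vectors in $\mathbb R^k$ agrees, outside an event of negligible probability, with an admissible vector for which $\sigma^2\le Ck/m$.*

*Proof.* We apply the standard localization to the law of $U=\sqrt m\,Y$.

We first bound $A_t$ at a fixed time $t\in[1/m,1]$. Let $h=tU+\sqrt t\,G$ and $V=U-X_1/\sqrt m$. Given $(h,V)$, the law of $X_1$ is its own standard localization at time $t/m$, with parameter $(h-tV)/\sqrt m$. Let $a'$ and $A'$ be the mean and covariance of this law. The derivative of $a'$ with respect to $V$ is $-tA'/\sqrt m$.

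We always have $\|A'\|_{op}\le m^2$. By (10), $\|A'\|_{op}\le2$ except with negligible probability. Markov's inequality now shows that $E[\|A'\|_{op}^2\,|\,h]\le9$ except with negligible probability.

Fix such an $h$, and take all covariances conditionally on it. The $X_i$ remain exchangeable, so
$$\operatorname{Cov}U=\operatorname{Cov}X_1+\sqrt m\operatorname{Cov}(a',V),\qquad \operatorname{Cov}V=\Big(1-\frac2m\Big)\operatorname{Cov}U+\frac1m\operatorname{Cov}X_1.$$
Let $\beta$ be the larger of $\|\operatorname{Cov}U\|_{op}$ and $\|\operatorname{Cov}X_1\|_{op}$. The conditional law of $V$ is log-concave with covariance at most $\beta\,\mathrm{Id}$. Hence (3) gives $\|\operatorname{Cov}a'\|_{op}\le C\beta t^2/m$. Since $\operatorname{Cov}X_1=E[A'|h]+\operatorname{Cov}a'$, we get
$$\beta\le3+Ct\beta.$$
So $\|A_t\|_{op}\le6$ if $t$ is below a universal constant $t_0$.

We use this at the multiples of $1/m$ up to $t_0$, use (10) in between, and use $A_t\preceq\mathrm{Id}/t$ afterwards. Except with negligible probability, $(1+t)\|A_t\|_{op}<C_1$ for all $t$, with $C_1$ universal.

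Next we estimate the defect. Let $w_u=m^{-1}\sum_i(\tau_u(X_i)-u)$, so that $E|w_u|^2\le C/m$. By (4) and Gaussian integration by parts, for every $t>0$,
$$E\langle u,U-\sqrt t\,G\rangle\varphi(h)=tE\langle w_u,\nabla\varphi(h)\rangle=\sqrt t\,E\langle w_u,G\rangle\varphi(h).$$
Comparing the conditional mean of $U$ with its best linear predictor $h/(1+t)$, we obtain
$$\frac k{1+t}-E\operatorname{tr}A_t=\frac{E\big|E[U-\sqrt t\,G\,|\,h]\big|^2}{(1+t)^2}\le\frac{Ctk}{m(1+t)^2}.$$
Since $\int_0^\infty E\operatorname{tr}A_t^2\,dt=E|U|^2=k$,
$$\int_0^\infty E\Big\|A_t-\frac{\mathrm{Id}}{1+t}\Big\|^2dt=2\int_0^\infty\Big(\frac k{1+t}-E\operatorname{tr}A_t\Big)\frac{dt}{1+t}\le\frac{Ck}m.$$
Stop $a_t/\sqrt m$ when $(1+t)\|A_t\|_{op}$ reaches $C_1$, and change time to $t/(1+t)$. Before stopping, $N=(1+t)^2A_t^2$. The last display then gives $\int_0^1E\|N-\mathrm{Id}\|^2\le Ck/m$. ■

*Bounding the transform from above:* By (1), it is enough to find a measure that is close to $\mu$ and has the prescribed mean. We get one by making the mean of a localization follow the martingale. A localization whose mean is a Brownian motion appears, in dimension one, in Eldan (2016).

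In the next two lemmas, $I$ is the Cramér transform of any isotropic log-concave measure $\mu_0$ on $\mathbb R^d$, with $1\le d\le k$.

**Lemma 2.** *Let $(Y_t)_{0\le t\le 1}$ be a continuous martingale with $Y_0=0$, $d[Y]_t=Q_tdt$ and $\|Q_t\|_{op}\le\varepsilon\le1/4$. There are an event $\mathcal G$ of probability at least $1-2de^{-c/\varepsilon}$, and symmetric random matrices $A_t$ with eigenvalues in $[1/2,2]$, such that*
$$E[I(Y_1);\mathcal G]\le\frac12\int_0^1E\operatorname{tr}(A_t^{-1}Q_t)\,dt\le E|Y_1|^2,$$
$$\|EA_t-\mathrm{Id}\|_{op}\le\varepsilon,\qquad E\|A_t-\mathrm{Id}\|^2\le C\varepsilon d.$$

*Proof.* Localize $\mu_0$ with $d\xi=A^{-1}dY$, and stop when an eigenvalue of $A$ reaches $1/2$ or $2$.

The equation for $(h,[\xi])$ has locally Lipschitz coefficients wherever $\mu_t$ is normalizable. Before stopping, $da=dY$ and the coefficients are bounded along each path. The measures $\mu_t$ are tight, so their normalizing constants stay bounded. Thus the solution exists up to the stopping time.

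Until then, $a_t=Y_t$ and $A_t=\mathrm{Id}+M_t-[Y]_t$. By (8), $(dM)^2\preceq C\varepsilon\,\mathrm{Id}\,dt$. This gives the two moment bounds for the stopped process. Let $\mathcal G$ be the event that we do not stop by time 1. Its probability is bounded by (9).

Finally, by Itô's formula, the non-negative process $D(\mu_t\|\mu_0)$ is a local martingale plus the drift
$$\tfrac12\operatorname{tr}(A\,d[\xi])=\tfrac12\operatorname{tr}(A^{-1}Q)\,dt.$$
Fatou's lemma and (1) complete the proof. ■

**Lemma 3.** *Let $Y_1$ be admissible in $\mathbb R^d$, with defect $\sigma$. There is an event $\mathcal G$, whose complement has negligible probability, such that*
$$\Big|E[I(Y_1);\mathcal G]-\tfrac12E|Y_1|^2\Big|\le C\Big(\frac d{m^2}+\frac{\sigma\sqrt d}{m^{3/2}}\Big),\tag{11}$$
$$E\Big[\big|I(Y_1)-\tfrac12|Y_1|^2\big|;\mathcal G\Big]\le\frac{Cd}{m^{3/2}}.\tag{12}$$

*Proof.* Apply lemma 2 with $\varepsilon=C/m$. Write $N=(N-EN)+EN$, and against $EN$ use
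$$A^{-1}-\mathrm{Id}=(\mathrm{Id}-A)+(A-\mathrm{Id})^2A^{-1}.$$
We get $\int_0^1E\operatorname{tr}((A^{-1}-\mathrm{Id})N)\le C(\sigma\sqrt{d/m}+d/m)$. This is the upper bound in (11).

For the lower bound we use the minorant
$$F(y):=\sup_\theta\{\langle\theta,y\rangle-\Lambda(\theta)-\tfrac12|\theta-y|^2\}=I^\sharp(2y)-\tfrac12|y|^2\le I(y).$$
Here $I^\sharp$ is the Cramér transform of $\mu_0*N(0,\mathrm{Id})$. Its Hessian is at most $\mathrm{Id}$ everywhere, and equals $\mathrm{Id}/2$ at the origin. So $\psi(y):=F(y)-|y|^2/2$ satisfies (7) everywhere in Euclidean coordinates, and vanishes at $0$ together with its first two derivatives.

Apply Itô's formula to $P_t:=\nabla^2\psi(Y_t)$. By (7), its martingale part has second moment at most $Cd/m$, and its drift has norm at most $C\sqrt d/m$. Therefore
$$\|EP_t\|\le C\sqrt d/m,\qquad E\|P_t\|^2\le Cd/m.$$
It follows that
$$E\psi(Y_1)=\frac1{2m}\int_0^1E\operatorname{tr}(P_tN_t)\,dt$$
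is bounded in absolute value by the right side of (11). Since $|F(y)|\le2|y|^2$, the contribution of $F$ outside $\mathcal G$ is negligible. This proves (11).

The same estimates, with $\sigma^2\le Cd$, show that the non-negative variable $(I-F)(Y_1)$ has expectation at most $Cd/m^{3/2}$ on $\mathcal G$. Itô's formula for $\nabla\psi$ gives $E|\nabla\psi(Y_t)|^2\le Cd/m^2$. Itô's formula for $\psi$ then gives $E|\psi(Y_1)|\le Cd/m^{3/2}$, and (12) follows. ■

## 4. Akaike's formula for a finite sample

By (2), $\Delta$ is the derivative of $s\mapsto I(sY)$ at $s=1$. Two difficulties remain. The gradient of $I$ blows up at the boundary of the support. Also, convexity turns a relative error $1/m$ in a function into a relative error $1/\sqrt m$ in its derivative, which is too large. We deal with these in turn.

*Removing the boundary:* Let $J$ be the Cramér transform of $\mu*N(0,\eta\,\mathrm{Id})$. Equivalently, $J(y)=\inf_x\{I(x)+|x-y|^2/(2\eta)\}$. The usual properties of this envelope are
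$$0\preceq\nabla^2J\preceq\mathrm{Id}/\eta,\qquad 0\le I-J\le\eta|\nabla I|^2/2,\qquad |\nabla J|\le|\nabla I|.$$
Let $f(s):=EJ(sY)$.

**Lemma 4.** *We have $E\Delta^{3/2}\le(km)^C$. If $\eta=(km)^{-C_2}$ with $C_2$ a large universal constant, then*
$$m[f(1)-f(1-1/m)]-m^{-2}\le E[\Delta]\le m[f(1+1/m)-f(1)]+m^{-2}.$$

*Proof.* Let $p=e^{-W}$ be the density of $\mu$. We use two known bounds: $W(0)\le\inf W+k$ (Fradelizi 1997), and $W\le Ck$ on the ball of radius $1/9$ (Lovász & Vempala 2007, theorem 5.14). Since $\sqrt{p(x)p(0)}\le p(x/2)$, we also have $Ee^{W(X_1)/2}\le e^{Ck}$.

For $t>0$, the integral of $p(x)-p((1+t)x)$ is at most $kt$. Convexity gives $W(x)\le W((1+t)x)+kt$, so the integral of its negative part is also at most $kt$. Hence
$$P\{W((1+t)X_1)>W(X_1)+1\}\le4kt.$$
Let $t_*$ be the largest $t\in\{1,1/2,1/4,\dots\}$ for which some $i$ has $W((1+t)X_i)\le W(X_i)+1$. Then $P\{t_*<2^{-j}\}\le(4k2^{-j})^m$.

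Now $Y$ is a convex combination of $(1+t_*)X_i$, the other observations, and the origin. The origin has weight at least $t_*/(2m)$. Put $r=t_*/(36m)$. On the ball of radius $2r$ about $Y$, we get $W\le\max_jW(X_j)_++Ck$. Using uniform laws on balls of radius $r$ in (1), we find that on the ball of radius $r$ about $Y$,
$$0\le I\le v:=\max_jW(X_j)_++Ck+k\log(k/r).$$
Let $\Gamma=2(v+|Y|)/r$. By convexity, $|\nabla I(sY)|\le\Gamma$ when $|s-1|\le1/\Gamma$. In particular $0\le\Delta\le\Gamma^2$. The tail bounds above give $E\Gamma^3\le(km)^C$, which proves the first claim.

Let $h=\eta^{1/4}$. The variable $\Delta$ lies between the backward and forward difference quotients of $I(sY)$ at $s=1$ with step $h$. If $\Gamma\le1/h$, these are within $h$ of the quotients of $J(sY)$. If $\Gamma>1/h$, then $\Delta$ and the backward quotient of $J$ lie in $[0,\Gamma^2]$, and the forward quotient is non-negative. This case contributes an error of at most $hE\Gamma^3$.

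For large $C_2$ we obtain the desired inequalities with step $h$. Since $f$ is convex, the step can be increased to $1/m$. ■

We fix this $\eta$. Because $J(y)\le|y|^2/(2\eta)$, the exceptional events now make negligible contributions. Apply (11) to the isotropic rescaling of $\mu*N(0,\eta\,\mathrm{Id})$. We get
$$\Big|EJ(Y')-\tfrac12E|Y'|^2\Big|\le C\Big(\frac k{m^2}+\frac{\sigma\sqrt k}{m^{3/2}}\Big)\tag{13}$$
whenever $E|Y'|^4\le(km)^C$ and $Y'$ agrees, except with negligible probability, with an admissible vector of defect $\sigma$.

*Smoothing the data:* Put $\beta=m^{-2}$ and $\tilde X_i=\sqrt{1-\beta^2}\,X_i+\beta G_i$. Let $\tilde Y$ be their mean, and let $\tilde f(s):=EJ(s\tilde Y)$. For $0\le s\le2$,
$$|\tilde f(s)-s^2k/(2m)|\le Ck/m^2,\qquad |\tilde f(s)-f(s)|\le Ck/m^3.\tag{14}$$
The first bound follows from (13) and lemma 1. For the second, write $\tilde Y=(1-\beta)Y+\beta Y'$. Then $Y'$ is a mean of *iid* centred log-concave vectors with bounded covariance. By convexity and (13), $\tilde f\le f+C\beta k/m$. Exchanging $Y$ and $\tilde Y$ gives the other direction.

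Our aim is now the inequality $\tilde f''\ge k/m-Ck/m^2$. Define matrix fields
$$H=\nabla^2J,\qquad R=(\mathrm{Id}+H)^{-1},\qquad K=\mathrm{Id}-2R=R(H-\mathrm{Id}).$$
Then $\|K\|_{op}\le1$, and $H-\mathrm{Id}-2K=R(H-\mathrm{Id})^2\succeq0$. With $U=\sqrt m\,\tilde Y$, this gives
$$\tilde f''(s)\ge\frac km+\frac2m\,E\langle K(s\tilde Y)U,U\rangle.\tag{15}$$
Fix $s\in[0,2]$. Inside expectations, $H$ and $K$ are evaluated at $s\tilde Y$.

**Lemma 5.** $|E\operatorname{tr}K|+E\operatorname{tr}K^2\le Ck/m$.

*Proof.* Let $Q$ be either $\mathrm{Id}-K$ or $(\mathrm{Id}-K)^2$. Then $0\preceq Q\preceq4\,\mathrm{Id}$ and $QH\preceq2\,\mathrm{Id}$. Put
$$Y'=s\tilde Y+m^{-1/2}Q^{1/2}G.$$
We compute $EJ(Y')$ in two ways.

First condition on $s\tilde Y=y$. The function $u\mapsto J(y+u)-J(y)-\langle\nabla J(y),u\rangle$ is at most $|u|^2/(2\eta)$. It is the Cramér transform of a centred log-concave measure with covariance $H^{-1}$. In isotropic coordinates for that measure, the Gaussian increment is admissible with defect zero. So (11) gives
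$$EJ(Y')=\tilde f(s)+\frac1{2m}E\operatorname{tr}(QH)+O(k/m^2).$$

Second, run the martingale of lemma 1 on $[0,1/2]$, and a Brownian motion for the increment on $[1/2,1]$. Since $\|Q-\mathrm{Id}\|\le3\|K\|$, the squared defect is at most $C(k/m+q^2)$, where $q^2:=E\operatorname{tr}K^2$. Thus (13) applies to $Y'$. Subtracting the two expressions, we obtain
$$|E\operatorname{tr}Q(H-\mathrm{Id})|\le C\big(k/m+q\sqrt{k/m}\big).$$
For our two choices, $Q(H-\mathrm{Id})$ equals $2K$ and $2K-2K^2$. Their difference gives $q^2\le Ck/m$. The first choice then bounds $E\operatorname{tr}K$. ■

To replace $\operatorname{tr}K$ by $\langle KU,U\rangle$ we integrate by parts twice. This produces the double divergence $\mathcal DK:=\partial_a\partial_bK_{ab}$. For an inverse Hessian, that quantity is Abreu's (1998) expression for scalar curvature, up to a constant factor. It can be bounded even where $H$ is very large.

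**Lemma 6.** *At every point, $|\mathcal DK|+|\mathcal D(K^2)|\le Ck$.*

*Proof.* It is enough to treat $R$ and $R^2$. For $R=(z\,\mathrm{Id}+H)^{-1}$, differentiation gives
$$\mathcal DR=-J_{abce}R_{ac}R_{be}+(J_{ace}R_{ac})R_{ef}(J_{fgb}R_{gb})+J_{ace}J_{fgb}R_{af}R_{cg}R_{eb}.$$
Pass to coordinates in which the Hessian of $J$ at the point is $\mathrm{Id}$. On the right side, each $R$ is replaced by $H^{1/2}RH^{1/2}$. This has operator norm at most 1 and Hilbert–Schmidt norm at most $\sqrt k$. By (7), each term is $O(k)$.

Since $R^2=-\partial R/\partial z$, the formula for $\mathcal D(R^2)$ is a sum of the same terms with one factor $R$ replaced by $R^2$. At $z=1$ the same bounds apply. ■

**Lemma 7.** $|E\langle KU,U\rangle|\le Ck/m$.

*Proof.* Let $U_n=n^{-1/2}\sum_{i\le n}\tilde X_i$. Let $S_n$ be its score, that is, minus the gradient of its log-density evaluated at $U_n$. We first compare $S_n$ with $U_n$, expressing the difference through Stein fields as in Nourdin *et al* (2014). Put
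$$q_n=\sup_{|u|=1}E\langle u,U_n-S_n\rangle^2=\|ES_nS_n^T\|_{op}-1.$$
The Gaussian component of $U_n$ gives $q_n\le\beta^{-2}=m^4$. By (4), applied to the law of $\tilde X_i$,
$$E\langle u,U_n-S_n\rangle\varphi(U_n)=\frac1n\sum_iE\langle\tau_u(\tilde X_i)-u,\nabla\varphi(U_n)\rangle.$$
Split the sum into two halves. Each half contributes $E\langle w,\nabla\varphi(U_n)\rangle$, where $E|w|^2\le C/n$ and $w$ is independent of the other half. Integrating by parts in the sum of the other half, we obtain
$$q_n\le\frac Cn\big(1+q_{\lfloor n/2\rfloor}+q_{\lceil n/2\rceil}\big).$$
Five iterations give $q_n\le C/m$ for $m/3\le n\le m$.

Now split the sample in two. Write $U=aU'+bU''$, where $U',U''$ are the normalized sums of the halves, $a^2+b^2=1$ and $ab\ge1/3$. Let $S',S''$ be their scores, and let $V=bU'-aU''$.

Let $B$ be $K$ or $K^2$, regarded as a function of $U$, and write $B(u,v)=\langle Bu,v\rangle$. Its first two derivatives are bounded, by (7) and $H\preceq\mathrm{Id}/\eta$. Integration by parts gives
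$$EB(bS'-aS'',V)=E\operatorname{tr}B,\qquad EB(bS'-aS'',U)=0,\qquad |EB(S',S'')|\le Ck/m.$$
The last bound is lemma 6, with the factor $s^2/m$ from the chain rule.

Put $r_B^2=E|BU|^2+E|BV|^2=E|BU'|^2+E|BU''|^2$. Replacing $S',S''$ by $U',U''$ changes each of the three expectations by at most $C(k/m+r_B\sqrt{k/m})$. Moreover,
$$B(U',U'')=ab\,[B(U,U)-B(V,V)]+(b^2-a^2)B(U,V).$$
Consequently
$$|EB(U,U)-E\operatorname{tr}B|+|EB(V,V)-E\operatorname{tr}B|\le C\big(k/m+r_B\sqrt{k/m}\big).$$
Take $B=K^2$. Since $r_{K^2}\le r_K$, lemma 5 gives $r_K^2\le Ck/m$. Now take $B=K$ and use lemma 5 again. ■

By (14), (15) and lemma 7, the function
$$\tilde f(s)-s^2k/(2m)+Cs^2k/m^2$$
is convex on $[0,2]$ and has size $O(k/m^2)$. Its Lipschitz constant on $[1/2,3/2]$ is therefore $O(k/m^2)$. By the second bound in (14), both difference quotients in lemma 4 equal $k/m+O(k/m^2)$.

Also, $0\le I(Y)\le\Delta$. The moment bound in lemma 4 thus lets us drop the exceptional events in lemma 1 and (11), which gives $EI(Y)=k/(2m)+O(k/m^2)$. In view of (2), we have proved the following.

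**Theorem 1.** *There is a universal constant $C$ such that, for every log-concave family with $k$ parameters, every $\theta_0\in\Theta$ and every $m\ge C\log2k$,*
$$\Big|E[\Delta]-\frac km\Big|\le\frac{Ck}{m^2},\qquad \Big|E[\mathcal E(\theta_{\mathbf Z})]-\mathcal E(\theta_0)-\frac k{2m}\Big|\le\frac{Ck}{m^2}.$$

For $k$ independent exponential variables with unknown rates, $E[\Delta]=k/(m-1)$. So the order of the remainder cannot be improved.

### 4.1 *Gaussian graphical models*

Suppose that $Z$ is a centred Gaussian vector in $\mathbb R^p$, whose inverse covariance lies in a given $k$-dimensional space of symmetric matrices. The sufficient statistic is a projection of $ZZ^T$.

The sum of $p+1$ independent copies of $ZZ^T$ has a Wishart density, which is the exponential of a linear function on the positive definite cone. Hence blocks of $p+1$ observations form a log-concave family. If $m$ is a multiple of $p+1$ and $m\ge Cp\log2p$, theorem 1 gives
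$$|E[\Delta]-k/m|\le Ckp/m^2.$$
This holds for every graph and every true covariance in the model. No bound on degrees or eigenvalues is needed, and $k$ may be of order $p^2$. For the complete graph the exact value is $k/(m-p-1)$, so the order is again attained.

### 4.2 *A family with too many parameters*

We now show that the condition on $m$ is needed. The idea is to add a constraint that the true distribution almost never meets, but that presses on the fitted one.

Let $m\ge2$ and $k\ge C^m$ with $C$ large. Put
$$n=\lceil\sqrt k\,\rceil,\qquad d=k-n,\qquad \delta=2n^{-1/m}\le1/8.$$
On $[0,1]^n$ define the convex function $\phi(t)=\max_j(1-t_j/\delta)_+$. Let $\pi$ be the product of $N(0,\mathrm{Id}_d)$ and the uniform law on $[0,1]^n$. Let $\mu$ be $\pi$ conditioned on the convex set
$$\Big\{(x,t):\ \frac{|x|^2}d+\frac{\phi(t)}m\le1+\frac5{4m}\Big\}.$$
We take the exponential family generated by $\mu$, with $\theta_0=0$, and do not normalize it.

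As $\phi\le1$, the constraint fails under $\pi$ with probability at most $e^{-cd/m^2}$. So a sample from $\mu$ can be coupled with one from $\pi$, except with probability $me^{-cd/m^2}$. The mean of $\mu$ is $(0,t^0)$ with $t^0\in[1/4,3/4]^n$.

We need two estimates for $I$. Put $w=|y|^2/d+\phi(s)/m-5/(4m)$. By Jensen's inequality, a law on the convex set with mean $(y,s)$ has $E|x-y|^2\le d(1-w)$. Gaussians maximize entropy for a given variance, so (1) gives
$$I(y,s)\ge\tfrac12|y|^2+\tfrac14dw_+^2-1.\tag{16}$$

Next, suppose that $|y|^2\le9d/(8m)$ and $s\in[2\delta,1-2\delta]^n$. Condition $G$ on the symmetric event
$$|G|^2+2|\langle y,G\rangle|\le d\big(1+1/(8m)\big),$$
which has probability at least $1/2$. Take $x=y+G$, and take $t$ uniform on $s+[-\delta,\delta]^n$, where $\phi=0$. Then (1) gives
$$I(y,s)\le\tfrac12|y|^2+1+n\log k.\tag{17}$$

Now let $(y,s)$ be the sample mean and $(\theta',\theta'')=\nabla I(y,s)$. Then
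$$\Delta=\langle\theta',y\rangle+\langle\theta'',s-t^0\rangle\ge0.$$
Under every tilt, $x$ has covariance at most $\mathrm{Id}$, and it has mean zero when $\theta'=0$. Thus $y=B\theta'$ with $0\preceq B\preceq\mathrm{Id}$, and so $\langle\theta',y\rangle\ge|y|^2$.

Let $\mathcal G$ be the event $7/8\le m|y|^2/d\le9/8$. Gaussian tail bounds give $E[|y|^2;\mathcal G]\ge d/m-1$. On $\mathcal G$, convexity together with (16) and (17) gives
$$\langle\theta'',s-t^0\rangle\ge I(y,s)-I(y,t^0)\ge-2-n\log k.$$

Under $\pi$, a given coordinate of $t$ is at most $\delta/2$ in all $m$ observations with probability $1/n$. Hence, with probability at least $1/2$, both $\mathcal G$ and $\phi(s)\ge1/2$ hold. In that case $w\ge1/(8m)$. The point $s'=(1-8\delta)s+8\delta t^0$ lies in $[2\delta,1-2\delta]^n$, so
$$\langle\theta'',s-t^0\rangle\ge\frac{I(y,s)-I(y,s')}{8\delta}\ge\frac{cd}{m^2\delta}.$$
Altogether, $E[\Delta]\ge d/m-Cn\log k+cd/(m^2\delta)$. Since $n\log k$ is much smaller than $k/m^2$, we obtain the following.

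**Theorem 2.** *There are universal constants $C,c>0$ such that, whenever $m\ge2$ and $k\ge C^m$, some log-concave family with $k$ parameters has*
$$E[\Delta]\ge\frac km+c\,k^{1/(2m)}\,\frac k{m^2}.$$

Thus no universal bound of order $k/m^2$ holds when $(\log k)/m$ is unbounded. For $k=m^{4m}$ and large $m$, Akaike's correction is too small by a factor of order at least $m$.

## 5. Complexity control via the AIC

Let $\Theta_1\subset\Theta_2\subset\dots\subset\Theta_q$ be non-empty intersections of $\Theta$ with affine subspaces, of dimensions $k_j$. The true parameter lies in $\Theta$, but need not lie in any $\Theta_j$. Let $\theta_{j,\mathbf Z}$ minimize $\mathcal E_{\mathbf Z}$ on $\Theta_j$. Its *loss* is
$$\ell_j:=\mathcal E(\theta_{j,\mathbf Z})-\mathcal E(\theta_0).$$
The AIC chooses an index $\hat\jmath$ that minimizes $\mathcal E_{\mathbf Z}(\theta_{j,\mathbf Z})+k_j/m$.

We keep the normalization of §2. The approximation error is $b_j=\min_{\Theta_j}\Lambda$. Define
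$$r_j=b_j+\frac{k_j}{2m},\qquad \Phi_j(s)=\sup_{\theta\in\Theta_j}\{s\langle\theta,Y\rangle-\Lambda(\theta)\},\qquad \phi_j(s)=-b_j+\frac{s^2k_j}{2m}.$$
We shall show that $\Phi_j$ is close to $\phi_j$ for all $j$ together. We use the bound
$$|\theta|\le C\big(\Lambda(\theta)+\sqrt{\Lambda(\theta)}\big).\tag{18}$$
For $|\theta|\le1$ it follows from $e^{\Lambda(\theta)}\ge1+\frac12E\langle\theta,X_1\rangle_+^2\ge1+c|\theta|^2$. For larger $\theta$ it follows by convexity.

*The effect of a wrong model:* In a wrong model, the true and fitted covariances differ. The next lemma charges this difference to the approximation error.

**Lemma 8.** *Let $\nu_0,\nu_1$ be centred log-concave measures on $\mathbb R^d$, $d\le k$. Suppose that $\nu_0$ is isotropic and $D(\nu_1\|\nu_0)\le b\le k$. Then the eigenvalues $\omega_i$ of the covariance of $\nu_1$ satisfy*
$$\omega_i\le C_3(1+b)^2,\qquad \sum_i\log^2\frac{1+\omega_i}2\le C(1+b\log2k),$$
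*where $C_3\ge1$ is universal.*

*Proof.* For a unit vector $u$, the variational formula for $D$ gives $cE_{\nu_1}|\langle u,x\rangle|\le b+1$. First and second moments of log-concave variables are comparable, so the first claim follows.

Let $p_0,p_1$ be the densities of $\nu_0,\nu_1$ convolved with $N(0,\mathrm{Id})$. The densities $p_t\propto p_0^{1-t}p_1^t$ are log-concave. Let $\Sigma_t$ be the covariance of $p_t$, and $v(t)$ the variance of $\log(p_1/p_0)$ under $p_t$. Then
$$\int_0^1tv(t)\,dt=D(p_1\|p_0)\le b,\qquad \int_0^1v(t)\,dt=D(p_1\|p_0)+D(p_0\|p_1)\le d+\sum_i\omega_i\le Ck^3.$$
The bound on the second integral uses the joint convexity of $D$.

By (5), $\|\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2}\|\le C\sqrt{v(t)}$. This also bounds the speed of the vector of logarithms of the eigenvalues of $\Sigma_t$. Split $\int_0^1\sqrt v$ at $t=(2k)^{-3}$, and apply the Cauchy–Schwarz inequality to each part. The result is $\int_0^1\sqrt v\le C+C\sqrt{b\log2k}$. ■

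*A single model:* We drop the index $j$ and write $d=k_j$.

**Lemma 9.** *Let $b\le k$, $0\le s\le4$, $0<\gamma\le1/2$ and $m\ge C\gamma^{-2}\log2k$. There is an event $\mathcal G$ of probability at least $9/10$ such that*
$$E[|\Phi(s)-\phi(s)|;\mathcal G]\le C\big(\gamma r+\sqrt{r/m}\big).$$

*Proof.* Let $\theta^*$ minimize $\Lambda$ on the model, whose affine hull is $\theta^*+\mathcal V$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Under $\theta^*$, the vector $\Pi X_1$ is centred and log-concave. Let $\Sigma$ be its covariance and $I'$ its Cramér transform. Then
$$\Phi(s)=-b+s\langle\theta^*,Y\rangle+I'(s\Pi Y).$$
By (18), the linear term has mean absolute value at most $C(b+\sqrt b)/\sqrt m$.

Apply lemma 8 to the laws of $\Sigma^{-1/2}\Pi X_1$ under $\theta^*$ and under $\theta_0$. The $\omega_i$ are then the eigenvalues of $\Sigma^{-1}$. Split $\mathcal V=\mathcal V_1\oplus\mathcal V_2$, where $\mathcal V_2$ corresponds to the eigenvalues above $4C_3$. This space is trivial if $b\le1$, so in all cases $\dim\mathcal V_2\le Cb\log2k$.

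Write $s\Pi Y=y_1+y_2$ accordingly, and put $\chi=\frac12\langle\Sigma^{-1}y_1,y_1\rangle$. Lemma 8 controls the mean of $\chi$, and (5) controls its variance. Together they give
$$E\Big|\chi-\frac{s^2d}{2m}\Big|\le\frac Cm\Big(\sqrt{d(1+b\log2k)}+b\log2k\Big)\le C\big(\gamma r+\sqrt{r/m}\big).$$

For a lower bound, restrict the supremum defining $I'$ to $\mathcal V_1$. This gives the Cramér transform of a marginal, evaluated at $y_1$. By lemma 1 and (12), outside an event of negligible probability it differs from $\chi$ by at most $Cd/m^{3/2}$ in mean.

For an upper bound, note that $I'(z)\le I(z)+b-\langle\theta^*,z\rangle$ for $z\in\mathcal V$. By convexity,
$$I'(y_1+y_2)\le(1-\gamma)I'\Big(\frac{y_1}{1-\gamma}\Big)+\gamma I\Big(\frac{y_2}\gamma\Big)+\gamma b-\langle\theta^*,y_2\rangle.$$
By (12), the first term is close to $\chi/(1-\gamma)$ in the same sense. To the second we apply lemma 2 with $\varepsilon=C/(\gamma^2m)$. Outside an event of probability $1/20$, its mean is at most
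$$\frac{C\dim\mathcal V_2}{\gamma m}\le C\gamma b.$$
The last term is bounded like the linear term above. ■

*Improving the confidence:* Fix a small $\alpha>0$ and a large $\lambda\ge2$, and put $\bar r=r+\lambda/m$. We claim that if $\lambda$ and $m/\log2k$ are large enough in terms of $\alpha$, then for $b\le k$ and $0\le s\le2$,
$$P\{|\Phi(s)-\phi(s)|>\alpha\bar r\}\le\frac C{\alpha^2}\Big(\frac1m+\frac1{m\bar r}\Big).\tag{19}$$

Let $\tilde\Phi$ be the supremum restricted to $\{\Lambda\le12\bar r\}$. By (18), $\tilde\Phi(s)$ and $\tilde\Phi(2s)$ are Lipschitz functions of $Y$. By (3), their variances are at most $C(\bar r^2+\bar r)/m$.

A maximizer for $\Phi(s)$ satisfies $\Lambda\le\Phi(2s)-2\Phi(s)$, and the same holds for $\tilde\Phi$. Also $\phi(2s)-2\phi(s)\le8r$. By lemma 9, with probability at least $1/2$, $\Phi$ is within $\alpha\bar r/2$ of $\phi$ at both $s$ and $2s$. On that event $\tilde\Phi(s)=\Phi(s)$ and $\tilde\Phi(2s)\le\Phi(2s)$.

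The variance bound now shows that, outside an event whose probability is bounded as in (19),
$$|\tilde\Phi(s)-\phi(s)|\le\alpha\bar r,\qquad \tilde\Phi(2s)\le\phi(2s)+\alpha\bar r.$$
The restricted maximizer then has $\Lambda\le11\bar r$. It is therefore a local, and hence global, maximizer of a concave function. This proves (19).

*All the models together:* Group the indices with $b_j\le k$ into blocks according to the two labels
$$\lfloor\log_{1+\alpha}(1+mb_j)\rfloor,\qquad \lfloor\log_{1+\alpha}(1+k_j)\rfloor.$$
Within a block, $\phi_j(s)$ and $\bar r_j$ vary by at most $C\alpha\bar r_j$. Since $\Phi_j(s)$ increases with $j$, we need (19) only at the two ends of each block.

The first label is non-increasing in $j$, and the second is non-decreasing. So at most $2p+1$ blocks have both labels at most $p$. For each $s$, the total probability of failure is thus at most
$$\frac{C\log(km)}{\alpha^3m}+\frac C{\alpha^2}\sum_{p\ge0}\frac1{(1+\alpha)^p+\lambda}.$$
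This is as small as we wish when $\lambda$ and $m/\log2k$ are large.

For the indices with $b_j>k$, the definition of $I$ gives
$$-(1+\alpha)b_j-\alpha I(-2Y/\alpha)\le\Phi_j(s)\le-(1-\alpha)b_j+\alpha I(2Y/\alpha),\qquad 0\le s\le2.$$
By lemmas 1 and 2, $I(\pm2Y/\alpha)\le k$ with probability as close to one as we wish.

Put $h=\sqrt\alpha$. We have shown that, with any prescribed confidence,
$$|\Phi_j(s)-\phi_j(s)|\le C\alpha\bar r_j\qquad\text{for all }j\text{ and all }s\in\{1-h,1,1+h\}.$$
Up to a term that does not depend on $j$, the criterion is
$$k_j/m-\Phi_j(1)=r_j+O(\alpha\bar r_j).$$
Also, using $\theta_{j,\mathbf Z}$ in the supremum gives $\Phi_j(s)\ge s\Phi_j(1)+(s-1)\ell_j$. Taking $s=1\pm h$, we find $|\ell_j-r_j|\le C\sqrt\alpha\,\bar r_j$. Hence, for every $j$,
$$\ell_{\hat\jmath}+\lambda/m\le(1+C\sqrt\alpha)(\ell_j+\lambda/m).$$
Choosing $\alpha$ small gives our last result.

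**Theorem 3.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. Take any log-concave family with $k$ parameters, any $\theta_0\in\Theta$ and any nested sequence of affine submodels. If $m\ge C_\delta\log2k$, then with probability at least $1-\delta$,*
$$\ell_{\hat\jmath}\le(1+\delta)\min_j\ell_j+\frac{C_\delta}m.$$

By the grouping in §4.1, the same conclusion holds for every nested sequence of Gaussian graphical models on $p$ vertices, whatever the true positive definite covariance. It suffices that $m$ be a multiple of $p+1$ and at least $C_\delta\,p\log2p$.

## 6. Conclusions and future directions

For log-concave families, we have obtained the finite-sample form of the AIC that Jalnapurkar asked for. The correction $k/m$ has relative error $O(1/m)$, and it leads to a nearly optimal choice of complexity. Both statements hold for exponentially many parameters, and the first fails beyond that range. We have not computed the constants. Three questions remain.

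*The threshold for first-order accuracy:* The ratio of $E[\Delta]$ to $k/m$ tends to one uniformly when $k\le e^{cm}$. Theorem 2 shows that it need not do so when $k\ge m^{2m}$. We do not know what happens in between.

*Other data distributions:* Theorem 3 allows every submodel to be wrong, but the true distribution belongs to the ambient family. Without this assumption, $k$ should be replaced by a trace involving the true and fitted covariances. Lemma 3 already applies when the data are log-concave with comparable covariance. The integration by parts in §4 would have to be changed.

*Discrete statistics:* For counts, the maximum likelihood estimate fails to exist with positive probability, so some regularization is needed. It would be useful to know which discrete families have an analogue of theorem 1.
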